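# How Gradient Noise Controls Overfitting: Sharp Spectrum–Time Laws for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Which learning problems overfit first? For convex, 1-Lipschitz, 1-smooth losses on the unit ball, projected gradient descent on $n$ observations can reach constant excess risk at cumulative step size $q\asymp n^{3/2}$. We determine how this time depends on the covariance of the sample gradient at the population optimum. Among problems whose covariance has prescribed bounds on its eigenvalue tail sums, worst-case overfitting is delayed by an explicit factor computed from a Gaussian distortion–rate function. The law is sharp up to universal constants for all large $n$, smoothness $1\le L\le\sqrt n/\log^2n$, and constant steps at most $1/L$. At unit smoothness, noise of rank at most $k$ gives the onset $n^{7/4}/\min\{k,n^{1/4}\}$, and the spectrum $j^{-\alpha}$ has a phase transition at $\alpha=3$. The matching instances depend on $n$. This is unavoidable at the $n^{3/2}$ scale: on every fixed problem in a separable Hilbert space, the risk vanishes whenever $q\to\infty$ and $q=O(n^{3/2})$. Replace-one influence does not detect these delays. The proof instead redraws blocks of observations conditionally on noisy summaries of their gradients.

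## 1 Introduction

A worst-case overfitting time does not say which problems attain it. Anonymous (2026) showed that projected gradient descent (PGD) with convex, 1-Lipschitz, 1-smooth losses has worst-case expected excess risk of order

$$\min\{1,\ q^{-1}+n^{-1/2}+q/n^{3/2}\},\tag{1}$$

where $q$ is the cumulative step size. Their hard instances, like those of Burla & Livni (2026), use gradient noise at the optimum to write the sample into the parameters. That noise is spread over at least order $n$ directions. A fixed problem cannot behave this way for all $n$, because its noise covariance has one summable sequence of eigenvalues.

How does the shape of the noise affect the overfitting time? Existing refinements of (1) assume small total variance or restrict the frequencies of the observations. We allow constant variance, arbitrary distributions and arbitrary dimension, and constrain only the spectrum at the optimum. Gradients at other points may have full-rank covariance.

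The spectrum acts by slowing the clock. In the last term of (1), $q$ is replaced by $q/\Lambda$, for an explicit delay factor $\Lambda$ (Theorem 2.1). At unit smoothness, $\Lambda$ ranges from order $1$ to order $n^{1/4}$. Noise of rank $n^{1/4}$ already gives the unrestricted worst case. Noise of rank one can still cause constant excess risk, but only at $q\asymp n^{7/4}$.

Why is a new argument needed? The proof of (1) bounds the change in the output when one observation is replaced. That bound is tight even for rank-one noise (Proposition 3.1). We replace several observations at once, drawing the replacements so that their noise has nearly the same sum. The difficulty is that replacements drawn in this way must still represent the population. Theorem 3.2 provides both properties.

The contributions are the following.

- **A sharp law for every spectral profile.** For $1\le L\le\sqrt n/\log^2n$, we give matching bounds for the last iterate and the full average, with no logarithmic gap. The upper bound is dimension free, and the lower bound uses $O(n)$ dimensions.
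- **New time scales.** At unit smoothness, we evaluate the law for bounded rank and for power-law decay. We also show that no fixed problem attains the $n^{3/2}$ onset.
- **Stability under conditional block replacement.** We decompose an arbitrary distribution so that accurate summaries of block sums reveal little about any one observation, including a rare one.

## 2 Spectral Classes: The Sharp Spectrum–Time Law

### 2.1 Learning setup and noise profiles

Let $\mathbb B$ be the unit ball of $\mathbb R^d$ or of a separable Hilbert space. An instance consists of a distribution $P$ on a standard Borel space and jointly measurable losses $f_z$ that are globally convex, 1-Lipschitz and $L$-smooth. We normalize $f_z(0)=0$. For $S=(Z_1,\dots,Z_n)\sim P^n$, put $F_S=n^{-1}\sum_if_{Z_i}$, $F=\mathbb Ef_Z$ and $F^*=\min_{\mathbb B}F$. PGD is

$$w_0=0,\qquad w_{t+1}=\Pi_{\mathbb B}\big(w_t-\eta\nabla F_S(w_t)\big),\qquad 0<\eta\le1/L,\qquad q=\eta T.$$

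The output $\widehat w$ is either $w_T$ or $T^{-1}\sum_{t=1}^Tw_t$. Logarithms are natural, and $c,C,n_0$ denote positive universal constants.

Fix a minimizer $w^*$ of $F$ on $\mathbb B$. The *noise spectrum* is the sequence $\sigma_1\ge\sigma_2\ge\cdots$ of eigenvalues of $\operatorname{Cov}(\nabla f_Z(w^*))$. Its sum is at most one. A *profile* is a nonincreasing nonnegative sequence $\lambda$ with sum one. An instance *obeys* $\lambda$ if

$$\sum_{j>k}\sigma_j\le\sum_{j>k}\lambda_j\qquad\text{for every }k\ge0.$$

For example, an instance obeys the flat profile on $k$ coordinates exactly when its noise has rank at most $k$. Let $\mathcal R_{n,L,\lambda}(\widehat w)$ be the supremum of $\mathbb E[F(\widehat w)-F^*]$ over instances obeying $\lambda$, with $\eta$, $T$ and the output rule fixed.

An *allocation* is a finitely supported sequence $r\ge0$. Define

$$D_\lambda(R)=\inf_{\|r\|_1\le R}\sum_j\lambda_je^{-2r_j},\qquad 
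\Lambda=\Lambda_{n,L}(\lambda)=\left(\sum_{i\ge0}\frac{4^{-i}}{D_\lambda(2^i\log n)+L/\sqrt n}\right)^{1/2}.\tag{2}$$

The function $D_\lambda$ is the distortion–rate function of a Gaussian vector with variances $\lambda$ (Cover & Thomas, 2006, Chapter 10). The data are not assumed Gaussian.

### 2.2 The spectrum–time law

For $1\le L\le\sqrt n$, the growth term of Anonymous (2026, Theorem 2.1) is

$$g_{n,L}(q)=\min\{Lq/n^{3/2},\ \sqrt q/n^{3/4}\}.$$

**Theorem 2.1 (Spectrum–time law).** *For every $n\ge n_0$, profile $\lambda$, $1\le L\le\sqrt n/\log^2n$, $0<\eta\le1/L$ and integer $T\ge1$, both outputs satisfy*

$$\mathcal R_{n,L,\lambda}(\widehat w)\asymp\min\big\{1,\ q^{-1}+n^{-1/2}+g_{n,L}(q/\Lambda)\big\},$$

*with universal constants. The upper bound holds for all $1\le L\le\sqrt n$ and in every dimension. The lower bound needs dimension at most $43n+1$.*

At $L=1$, the risk therefore has order $n^{-1/2}$ for $\sqrt n\lesssim q\lesssim n\Lambda$ and returns to constant order at $q\asymp n^{3/2}\Lambda$.

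**Corollary 2.2 (Rank and polynomial decay).** *At $L=1$, the delay and the constant-risk onset have the following orders. In the last three rows, the constants and the required sample size may depend on $\alpha$.*

| Noise profile | Delay $\Lambda$ | Onset $n^{3/2}\Lambda$ |
|---|---|---|
| rank at most $k$ | $\max\{1,n^{1/4}/k\}$ | $n^{7/4}/\min\{k,n^{1/4}\}$ |
| $\lambda_j\propto j^{-\alpha}$, $1<\alpha<3$ | $(\log n)^{(\alpha-1)/2}$ | $n^{3/2}(\log n)^{(\alpha-1)/2}$ |
| $\lambda_j\propto j^{-3}$ | $(\log n)^{3/2}$ | $(n\log n)^{3/2}$ |
| $\lambda_j\propto j^{-\alpha}$, $\alpha>3$ | $n^{\frac14-\frac1{2\alpha-2}}\log n$ | $n^{\frac74-\frac1{2\alpha-2}}\log n$ |

**Corollary 2.3 (Fixed problems).** *Fix one instance, possibly infinite dimensional. If $\eta_n\le1/L$, $q_n\to\infty$ and $q_n=O(n^{3/2})$, then $\mathbb E[F(\widehat w)-F^*]\to0$ for both outputs.*

### 2.3 Matching trajectories

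The growth term is attained by instances whose risk stays large at all later horizons.

**Theorem 2.4 (Persistent lower bound).** *Let $n\ge n_0$, $1\le L\le\sqrt n/\log^2n$ and $q_0\ge Cn/L$. For every profile $\lambda$, there is an instance in dimension $43n+1$ obeying $\lambda$ such that*

$$\mathbb E[F(\widehat w)-F^*]\ge c\min\{1,g_{n,L}(q_0/\Lambda)\}$$

*for both outputs, every $0<\eta\le1/L$, and every $T$ with $\eta T\ge q_0$.*

*Remark 2.5.* **Two memories.** The two terms in the denominator of (2) correspond to two ways of recording the sample.

The noise at the optimum records a compressed sketch. Separating samples that differ in $m$ observations takes about $m\log n$ nats, which explains the argument of $D_\lambda$.

The second memory is created during training. A single noisy coordinate moves a constant distance and gains $n^{-1/2}$ in training loss. This pays for activating sample losses of height $n^{-1/2}$, whose gradients can have norm $(L/\sqrt n)^{1/2}$ and full rank. At $L=1$, this induced noise has size $n^{-1/4}$ and accounts for the exponent $7/4$.

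## 3 Beyond Replace-One Stability: Conditional Block Replacement

Anonymous (2026) derives (1) from the estimate

$$\frac1n\sum_i\mathbb E\|\widehat w(S)-\widehat w(S^{(i)})\|^2\lesssim q/n^{3/2},\tag{3}$$

where $S^{(i)}$ has an independent copy in place of $Z_i$. A spectral profile does not improve this estimate.

**Proposition 3.1 (Influence does not detect the delay).** *For $n\ge n_0$ and $q_0\ge Cn$, there is a unit-smooth instance with rank-one noise on which the left side of (3) is at least $c\min\{1,q_0/n^{3/2}\}$, for both outputs, all $0<\eta\le1$ and all $q\ge q_0$.*

At $q\asymp n^{3/2}$, this influence can thus be constant, although every rank-one instance has risk $O(n^{-1/4})$. The next result supplies a better replacement scheme.

**Theorem 3.2 (Accurate summaries with uniformly small leakage).** *Let $Z\sim P$, and let $a_1(Z),a_2(Z),\dots$ be bounded real variables with $\mathbb Ea_j(Z)^2\le\sigma_j$. Fix an allocation $r$ and an integer $m\ge1$. There are a decomposition*

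$$P=\sum_{\ell\ge0}p_\ell Q_\ell,\qquad p_\ell=\tfrac16(\tfrac56)^\ell,$$

*and, for each $\ell$, a randomized symmetric summary $Y$ of a block $(Z_1,\dots,Z_m)\sim Q_\ell^m$, such that*

$$\mathrm{KL}\big(\operatorname{Law}(Y\mid Z_1=z)\,\big\|\,\operatorname{Law}(Y)\big)\le\frac{4\|r\|_1}m\quad\text{for }Q_\ell\text{-almost every }z,\tag{4}$$

$$\sum_\ell p_\ell\,\mathbb E_\ell\operatorname{Var}\Big(\frac1m\sum_{i=1}^ma_j(Z_i)\,\Big|\,Y\Big)\le\frac{8\sigma_je^{-2r_j}}m\quad\text{for every }j.\tag{5}$$

*Remark 3.3.* **How the summaries are used.** We group observations from the same component into blocks and redraw a block given its summary. By (5), the noise sum changes little. By (4), the redrawn observations together dominate a constant multiple of $P$, apart from mass $O(n^{-1/2})$, once $m$ is a large multiple of $1+\|r\|_1/\log n$. This step uses the bound for almost every $z$, rather than on average over $z$. The blocks appear only in the analysis, and PGD is unchanged.

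## 4 Related Work

**Stability and training time.** The classical $q/n$ bound comes from uniform stability (Bousquet & Elisseeff, 2002; Hardt et al., 2016). Squared on-average stability gives sharper risk conversions for smooth losses (Lei & Ying, 2020; Nikolakakis et al., 2023).

The closest work is Anonymous (2026). We use its interaction–dissipation square completion and its residuals centered at the population optimum, and reprove what we need. Its Theorem 4.5 adapts to total gradient variance, which may be constant in all our classes. Its Theorem 4.7 uses conditioning to exploit the frequencies of a countable source. Neither depends on the shape of the spectrum. The new ingredients in our upper bound are Theorem 3.2, the control of first-order block interactions after conditioning, and the allocation that yields (2).

**Overfitting constructions.** Failures of empirical minimization go back to Shalev-Shwartz et al. (2010) and Feldman (2016). Carmon et al. (2024) give the dimension-dependent upper bound, which is uninformative when $d\ge n$. Our construction follows the memory, decoder and readout architecture of Burla & Livni (2026), made smooth by Anonymous (2026). The compressed memory and the induced memory are new. The decoder offsets are a form of smooth convex interpolation (Taylor et al., 2017), and the sketch uses a union bound familiar from compressed sensing (Candès & Tao, 2005).

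**Spectra and information.** Covariance spectra govern benign overfitting in linear regression (Bartlett et al., 2020) and enter effective-dimension bounds for preconditioned SGD (Vary et al., 2026). Those results do not determine the overfitting time for general convex losses. Sefidgaran et al. (2022) apply rate–distortion theory to the output of a learner, whereas we compress block sums of the data. The averaged form of (4) is the superadditivity inequality used by Bu et al. (2020). The link between small-ball probabilities and quantization, which underlies Lemma B.1, was developed for Gaussian measures by Dereich et al. (2003).

## 5 Conclusion

For $1\le L\le\sqrt n/\log^2n$, a bound on the spectral tails of the gradient noise changes the worst-case overfitting law only through the factor $\Lambda$. The hard losses depend on the sample size and the prescribed horizon, even when the profile is fixed. We do not determine the law at larger smoothness, or its joint dependence on the spectrum and a vanishing total variance.

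## References

Anonymous. How smoothness controls overfitting: Sharp curvature–time laws for gradient descent. Submission to ICLR 2027, 2026.

K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97:465–473, 1986.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117, 2020.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

Y. Bu, S. Zou, and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.

T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51, 2005.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

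T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

S. Dereich, F. Fehringer, A. Matoussi, and M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.*, 16, 2003.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

K. Nikolakakis, F. Haddadpour, A. Karbasi, and D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. *ICLR*, 2023.

M. Sefidgaran, A. Gohari, G. Richard, and U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. *COLT*, 2022.

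S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

---

**Reading guide.** Appendix A proves Theorem 3.2 and the upper bound. Appendix B proves the lower bounds and Proposition 3.1. Appendix C proves the corollaries. Throughout, $n\ge n_0$ and

$$\tau=(L/\sqrt n)^{1/2}\in[n^{-1/4},1],\qquad R_i=2^i\log n,\qquad \tfrac23\le\Lambda^2\le\tfrac43\tau^{-2}.$$

## A The Upper Bound

### A.1 Proof of Theorem 3.2

Put $R=\|r\|_1$, $\mathcal J=\{j:r_j\ge1,\ \sigma_j>0\}$ and $k=|\mathcal J|\le R$. For $j\notin\mathcal J$, (5) holds for every decomposition and summary, because its left side is at most $\sigma_j/m$ and $e^2<8$. If $k=0$, take $Q_\ell=P$ and a constant summary. Assume now that $k\ge1$.

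**The summaries.** For $j\in\mathcal J$, let $\epsilon_j=\sqrt{\sigma_j}e^{-r_j}$, and let $b_j(z)$ be $a_j(z)/\epsilon_j$ rounded toward zero to an integer. The vector $b(z)$ takes finitely many values, and

$$u(z)=\frac1k\sum_{j\in\mathcal J}e^{-2r_j}b_j(z)^2$$

has mean at most one. Let $t_\ell$ be the least $t\ge1$ with $P(u>t)\le3p_\ell$. Since $\sum_{i\ge\ell}p_i=6p_\ell$,

$$\sum_\ell p_\ell t_\ell=1+\int_1^\infty\sum_{\ell:\,3p_\ell<P(u>t)}p_\ell\,dt\le1+2\int_1^\infty P(u>t)\,dt\le3.$$

For component $\ell$, use

$$Y=m^{-1/2}\sum_{i=1}^mb(Z_i)+\sqrt{t_\ell}\,G,$$

where $G$ is an independent standard Gaussian vector in $\mathbb R^k$. The estimator $\epsilon_jY_j/\sqrt m+\mathbb E_\ell[a_j-\epsilon_jb_j]$ of the block mean of $a_j$ has mean squared error at most $\epsilon_j^2(1+t_\ell)/m$. This proves (5), however the $Q_\ell$ are chosen.

**The components.** Suppose that $P-\sum_{i<\ell}p_iQ_i$ is a nonnegative measure. Its mass is $6p_\ell$, so its restriction $\nu_0$ to $\{u\le t_\ell\}$ has mass $|\nu_0|\ge3p_\ell$.

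Consider the finite-dimensional family of nonzero measures $\nu(dz)=\chi(b(z))\nu_0(dz)$ with $0\le\chi\le1$. Let $I(\nu)$ be the mutual information between $Y$ and a block drawn from $(\nu/|\nu|)^m$. The Gaussian maximum-entropy bound and the inequality $\log(1+x)\le2r_j+e^{-2r_j}x$ give

$$0\le I(\nu)\le\frac12\sum_{j\in\mathcal J}\log\Big(1+\frac{\mathbb Eb_j^2}{t_\ell}\Big)\le R+\frac k2\le2R.$$

The function $I(\nu)-2R\log|\nu|$ is continuous and diverges as $|\nu|\to0$, so it has a minimizer $\nu$. Comparison with $\nu_0$ gives $|\nu|\ge|\nu_0|/e\ge p_\ell$. Set $Q_\ell=\nu/|\nu|$. Then $p_\ell Q_\ell\le\nu_0$, so the induction continues. The remaining mass tends to zero, which gives the decomposition.

**The leakage.** Let $\varphi$ be the density of $Y$ and $\varphi_v$ its density given $b(Z_1)=v$. The densities $\varphi_v$ are translates of one another, so they have equal differential entropy. Hence

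$$\int(\varphi-\varphi_v)\log\varphi=\mathrm{KL}(\varphi_v\|\varphi)-I(Z_1;Y).$$

Fix $v$ with $\alpha=Q_\ell(b=v)>0$, and multiply $\chi(v)$ by $1-s$. At $s=0$, the derivative of $\varphi$ is $m\alpha(\varphi-\varphi_v)$ and that of $-2R\log|\nu|$ is $2R\alpha$. Also, $I(\nu)$ differs from $-\int\varphi\log\varphi$ by a constant. We may differentiate under this integral because $\varphi$ is a finite Gaussian mixture whose weights are positive and smooth near $s=0$. Minimality gives

$$-m\alpha\big[\mathrm{KL}(\varphi_v\|\varphi)-I(Z_1;Y)\big]+2R\alpha\ge0.$$

Independence and symmetry give $mI(Z_1;Y)\le I(\nu)\le2R$. This proves (4). ∎

### A.2 Choosing the allocation

By rearrangement, the infimum in (2) can be restricted to nonincreasing allocations. For these, $\sum_j\lambda_je^{-2r_j}$ is a nonnegative combination of the tail sums of $\lambda$. An instance obeying $\lambda$ therefore has $D_\sigma\le D_\lambda$ and $\Lambda(\sigma)\ge\Lambda(\lambda)$. For the rest of Appendix A, we work with $\Lambda=\Lambda(\sigma)$.

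A nonincreasing allocation of total at most $R$ has $r_j\le1$ for $j>R$, so

$$\sum_{j>R}\sigma_j\le e^2D_\sigma(R).\tag{A.1}$$

**Lemma A.1 (Allocation).** *For every nonnegative sequence $x$ with $\|x\|_2\le1$, there is an allocation $r$ such that*

$$\Big(1+\frac{\|r\|_1}{\log n}\Big)\Big(\tau+\sum_jx_j\sqrt{\sigma_j}e^{-r_j}\Big)\le\frac C\Lambda.$$

*Proof.* Let $\psi$ be the infimum of the left side, and put $d_i^2=D_\sigma(R_i)+\tau^2$. Set $i_0=0$, and let $i_{k+1}$ be the first index with $d_i\le d_{i_k}/2$. The sequence ends at some $i_K$ because $d_i\ge\tau$. Write $\delta_k=d_{i_k}$, $m_k=2^{i_k}$ and $s_k=R_{i_k}$. Then

$$\Lambda^2\le\tfrac{16}3\sum_{k=0}^K(m_k\delta_k)^{-2}.$$

For $0\le p\le K+1$, let $E_p$ be the norm of $x$ on the range $s_{p-1}<j\le s_p$, where $s_{-1}=0$ and $s_{K+1}=\infty$.

Fix $k$. Choose $r'$ with $\|r'\|_1\le s_k$ and $\sum_j\sigma_je^{-2r'_j}\le\delta_k^2$. Put $r_j=r'_j+\log_+(s_k/j)$. Since $\sum_{j\le s}\log(s/j)\le s$, we have $\|r\|_1\le2s_k$.

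Apply Cauchy–Schwarz to $\sum_jx_j\sqrt{\sigma_j}e^{-r_j}$ on each range. A range $p\le k$ contributes at most $2^{p-k}\delta_kE_p$. By (A.1), a range $p>k$ contributes at most $e\,\delta_{p-1}E_p\le6\cdot2^{k-p}\delta_kE_p$. Also $\tau\le2^{k-K}\delta_k$. Therefore

$$\frac\psi{3m_k\delta_k}\le2^{k-K}+6\sum_p2^{-|p-k|}E_p.$$

By Young's convolution inequality, the right side has $\ell_2$ norm at most $20$ as a sequence in $k$. Thus $\psi\Lambda\le C$. ∎

### A.3 Residuals and blocks

Put $\mu=\nabla F(w^*)$, $a(z)=\nabla f_z(w^*)-\mu$, and

$$\varrho_z(w)=f_z(w)-f_z(w^*)-\langle\nabla f_z(w^*),w-w^*\rangle.$$

Write $\varrho_S$ and $\varrho_P$ for the empirical and population means. Each residual is nonnegative, $L$-smooth and 2-Lipschitz, and is at most $4$ on $\mathbb B$. Consequently,

$$\|\nabla\varrho_z\|^2\le2L\varrho_z,\qquad\varrho_z(w')\le2\varrho_z(w)+\omega(\|w-w'\|^2),\tag{A.2}$$

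where $\omega(v)=\min\{Lv,2\sqrt v\}$ is concave and increasing.

For $\eta\le1/L$, the values $F_S(w_t)$ are nonincreasing and satisfy the standard inequality

$$2\eta\,[F_S(w_t)-F_S(w^*)]\le\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2.$$

For any random $X\in\mathbb B$,

$$F_S(X)-F_S(w^*)=\varrho_S(X)+\langle\mu,X-w^*\rangle+\Big\langle\frac1n\sum_ia(Z_i),X-w^*\Big\rangle.$$

The middle term is nonnegative by optimality of $w^*$. The last has expectation at least $-n^{-1/2}$. Telescoping and using $F_S(0)-F_S(w^*)\le1$, we obtain, with $U_t=\mathbb E\varrho_S(w_t)$,

$$\mathbb E\varrho_S(\widehat w)+\mathbb E\langle\mu,\widehat w-w^*\rangle\le\frac1{2q}+\frac1{\sqrt n},\qquad\sum_{t=0}^{T-1}\eta U_t\le\frac32+\frac q{\sqrt n}.\tag{A.3}$$

Take coordinates along the eigenvectors of the noise covariance, and set

$$x_j^2=\frac1T\sum_{t=0}^{T-1}\mathbb Ew_{t,j}^2.$$

This deterministic sequence depends only on the law of the trajectory. Choose $r$ by Lemma A.1 and put $m=\lceil64(1+\|r\|_1/\log n)\rceil$. Then

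$$m\Big(\tau+\sum_jx_j\sqrt{\sigma_j}e^{-r_j}\Big)\le\frac C\Lambda,\qquad m\le\frac C\tau\le Cn^{1/4}.\tag{A.4}$$

Apply Theorem 3.2 to the coordinates of $a$. The bound in (4) is at most $\frac1{16}\log n$.

Generate each $Z_i$ by drawing a type $\ell$ with probability $p_\ell$ and then sampling from $Q_\ell$. Call a type *heavy* if $p_\ell\ge n^{-1/2}$. The other types have total mass at most $6n^{-1/2}$. For heavy $\ell$, let

$$N_\ell=\lfloor np_\ell/(2m)\rfloor\ge np_\ell/(4m)\ge cn^{1/4}.$$

By Chernoff's bound, with probability at least $1-\sqrt n\,e^{-\sqrt n/8}$ every heavy type occurs at least $mN_\ell$ times. On this event, split the first $mN_\ell$ indices of each heavy type into $N_\ell$ blocks of size $m$. Otherwise form no blocks.

Draw a summary $Y_B$ for each block $B$, with independent noise. Let $\mathcal H$ be generated by the types, the unblocked observations and the summaries. Given $\mathcal H$, the blocks are independent. Let $S^{(B)}$ replace block $B$ by a conditionally independent copy $(Z_i')_{i\in B}$ given $\mathcal H$. For $X=X(S)$, write $X^{(B)}=X(S^{(B)})$ and

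$$V(X)=\frac mn\,\mathbb E\sum_B\|X-X^{(B)}\|^2.$$

### A.4 From block influence to population risk

**Lemma A.2.** *Every measurable $X(S)\in\mathbb B$ satisfies*

$$\mathbb E\varrho_P(X)\le32\,\mathbb E\varrho_S(X)+16\,\omega(V(X))+Cn^{-1/2}.$$

*Proof.* Fix a heavy type $\ell$, and put $W(z,y)=\varphi_{b(z)}(y)/\varphi(y)$. For a constant summary, put $W=1$. Given $\mathcal H$, each member of a block $B$ of this type has law $W(z,Y_B)Q_\ell(dz)$.

Let $M=e^2n^{1/8}$. Since $-w\log w\le1$, (4) gives

$$\mathbb E[\log_+W(z,Y)\mid Z_1=z]\le1+\tfrac1{16}\log n=\tfrac12\log M.$$

By Markov's inequality and a change of measure, $\mathbb E[W(z,Y)\mathbf 1\{W(z,Y)\le M\}]\ge1/2$ under the marginal law of $Y$.

Condition on a type sequence for which blocks are formed. The summaries of type $\ell$ are then i.i.d. Chernoff's bound gives, for $Q_\ell$-almost every $z$,

$$\Pr\Big\{\sum_{B\text{ of type }\ell}W(z,Y_B)<N_\ell/4\Big\}\le e^{-N_\ell/(16M)}\le1/n.$$

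Outside this event, $(m/n)\sum_BW(z,Y_B)\ge p_\ell/16$.

By Fubini's theorem, the expected mass of the exceptional points is at most $1/n$. Add the light types and the event that no blocks are formed, and use $0\le\varrho_z\le4$ on all of these. Since the redrawn blocks are independent of $S$ given $\mathcal H$,

$$\mathbb E\varrho_P(X)\le\frac{16}n\,\mathbb E\sum_B\sum_{i\in B}\varrho_{Z_i'}(X)+Cn^{-1/2}.$$

Exchanging a block with its copy replaces $\varrho_{Z_i'}(X)$ by $\varrho_{Z_i}(X^{(B)})$. Now apply (A.2) and Jensen's inequality, noting that the weights $m/n$ sum to at most one and $\omega(0)=0$. ∎

### A.5 Block influence along the trajectory

**Lemma A.3.** *For every $t\ge0$,*

$$V(w_{t+1})-V(w_t)\le C\eta\left[\frac m{n^{3/2}}\Big(\sum_j\sqrt{\sigma_j}e^{-r_j}\|w_{t,j}\|_{L^2}+\sqrt{LU_t}\Big)+\frac{Lm^2}{n^2}\right].$$

*Proof.* Put $X=w_t$, $\pi=m/n$ and $G_B=m^{-1}\sum_{i\in B}\nabla f_{Z_i}(X)$.

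**Higher-order interactions.** This part is the argument of Anonymous (2026, Lemma C.1 and Theorem C.2), applied given $\mathcal H$.

Let $\Delta=X-X^{(B)}$. The two empirical gradients differ by $A+\pi(G_B-G_B^{(B)})$, where $A$ collects the unchanged losses. Cocoercivity gives

$$\langle A,\Delta\rangle\ge\frac{\|A\|^2}L,\qquad\langle A,\Delta\rangle\ge\frac\pi L\sum_{B'\ne B}\|G_{B'}-G_{B'}^{(B)}\|^2.$$

Projection is nonexpansive, and $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$. One step therefore increases $\|\Delta\|^2$ by at most

$$-\frac{\eta\pi}{2L}\sum_{B'\ne B}\|G_{B'}-G_{B'}^{(B)}\|^2-2\eta\pi\langle G_B-G_B^{(B)},\Delta\rangle+12\eta^2\pi^2.$$

Given $\mathcal H$, expand each variable into its orthogonal Hoeffding components, indexed by sets $\mathcal A$ of blocks. With $\langle\cdot,\cdot\rangle_{\mathcal H}$ denoting the conditional $L^2$ product, any two such variables satisfy

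$$\mathbb E\big[\langle G-G^{(B)},X-X^{(B)}\rangle\mid\mathcal H\big]=2\sum_{\mathcal A\ni B}\langle G_{\mathcal A},X_{\mathcal A}\rangle_{\mathcal H}.$$

Summed over $B$, the conditional expected increase is thus at most

$$\eta\pi\sum_{\mathcal A}\sum_{B\in\mathcal A}\Big[-4\langle G_{B,\mathcal A},X_{\mathcal A}\rangle_{\mathcal H}-\frac{|\mathcal A|-1}L\|G_{B,\mathcal A}\|_{\mathcal H}^2\Big]+12\eta^2\pi.$$

For $|\mathcal A|\ge2$, completing the square bounds the inner sum by $8L\|X_{\mathcal A}\|_{\mathcal H}^2$. These squared norms sum to at most one. Hence

$$V(w_{t+1})-V(w_t)\le\eta\pi^2(4|\mathcal I|+20L),\qquad\mathcal I=\mathbb E\sum_B\langle G_{B,\{B\}},X_{\{B\}}\rangle.\tag{A.5}$$

**First-order interactions.** Let $a_B$ and $h_B$ be the block means of $a(Z_i)$ and $\nabla\varrho_{Z_i}(X)$. Let $\bar h_\ell$ be the mean of $h_B$ over blocks of type $\ell$. For such a block,

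$$G_B=\mu+a_B+(h_B-\bar h_\ell)+\bar h_\ell.$$

The constant $\mu$ contributes nothing to $\mathcal I$. We bound the other three contributions by Cauchy–Schwarz, using

$$\mathbb E\sum_B\|X_{\{B\}}\|^2\le1,\qquad\mathbb E\sum_BX_{\{B\},j}^2\le\mathbb EX_j^2.$$

The $\{B\}$-component of $a_B$ is $a_B-\mathbb E[a_B\mid\mathcal H]$. By (5) and $N_\ell\le np_\ell/(2m)$, its squared $j$th coordinate, summed over blocks, has expectation at most $4n\sigma_je^{-2r_j}/m^2$. Its contribution to $|\mathcal I|$ is at most

$$\frac{2\sqrt n}m\sum_j\sqrt{\sigma_j}e^{-r_j}\|X_j\|_{L^2}.$$

Let $s_\ell$ be the mean of $\|\nabla\varrho_{Z_i}(X)\|^2$ over the blocked indices of type $\ell$, or zero if there are no blocks. By (A.2), $\mathbb E\sum_\ell mN_\ell s_\ell\le2LnU_t$.

The vector $h_B-\bar h_\ell$ does not involve the summaries, so its second moment can be computed given the types alone. The blocked observations of one type are then exchangeable, and permuting them leaves $X$ unchanged. We may therefore treat $B$ as a uniform $m$-subset of those indices. The variance bound for sampling without replacement gives

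$$\mathbb E\sum_B\|h_B-\bar h_{\ell(B)}\|^2\le\mathbb E\sum_\ell\frac{N_\ell s_\ell}m\le\frac{2LnU_t}{m^2}.$$

Passing to $\{B\}$-components can only decrease the left side.

Finally, orthogonality, $mN_\ell\ge\sqrt n/4$ and (A.4) give

$$\mathbb E\sum_B\|(\bar h_{\ell(B)})_{\{B\}}\|^2\le\mathbb E\sum_\ell s_\ell\le8L\sqrt n\,U_t\le\frac{CLnU_t}{m^2}.$$

The last two contributions to $|\mathcal I|$ are thus at most $C\sqrt{LnU_t}/m$. Substitution in (A.5) proves the lemma. ∎

**Completion of the upper bound.** Sum Lemma A.3 from $V(w_0)=0$. Cauchy–Schwarz and (A.3) give

$$\sum_{t<T}\eta\|w_{t,j}\|_{L^2}\le qx_j,\qquad\sum_{t<T}\eta\sqrt{LU_t}\le\tau(q+\sqrt n).$$

Moreover, $Lm/\sqrt n=\tau^2m\le C\tau$. By (A.4), every $t\le T$ satisfies

$$V(w_t)\le\frac{C(q+\sqrt n)}{\Lambda n^{3/2}}.$$

Convexity of $V$ gives the same bound for the average. Since $\omega$ is subadditive and $L\le\sqrt n$,

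$$\omega(V(\widehat w))\le Cg_{n,L}(q/\Lambda)+Cn^{-1/2}.$$

Now use $F(\widehat w)-F^*=\varrho_P(\widehat w)+\langle\mu,\widehat w-w^*\rangle$, Lemma A.2 and (A.3). The excess risk is also at most $2$. This proves the upper half of Theorem 2.1. ∎

## B The Lower Bound

Here $\Lambda=\Lambda(\lambda)$ and $L\le\sqrt n/\log^2n$, so $\tau\le1/\log n$.

### B.1 A sketch within the spectral budget

We reserve the first noise coordinate for activating the induced memory. For $2\le j\le n+1$, put

$$\gamma_j=\lambda_j+\frac1n\sum_{k>n+1}\lambda_k.$$

Then $\sum_{j>k}\gamma_j\le\sum_{j>k}\lambda_j$ for every $k\ge1$. Define

$$\tilde d_i^{\,2}=D_\gamma(R_i)+\tau^2,\qquad\tilde\Lambda^2=\sum_{i\ge0}4^{-i}\tilde d_i^{\,-2}.$$

Suppose $R_i\le n$. An allocation of total at most $R_i$ on these $n$ coordinates has $n^{-1}\sum_je^{-2r_j}\ge e^{-2}$. Extending it by $r_1=\log n$ shows that

$$D_\lambda(R_{i+1})+\tau^2\le n^{-2}+e^2D_\gamma(R_i)+\tau^2\le e^2\tilde d_i^{\,2}.$$

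The terms with $R_i>n$ contribute at most $2n^{-3/2}\log^2n$ to $\tilde\Lambda^2$. Hence $\tilde\Lambda\le C\Lambda$.

**Lemma B.1 (Separation).** *There are vectors $b_1,\dots,b_{2n}\in\mathbb R^n$ and weights $1\le h_j\le2/\tau$, with coordinates indexed by $2\le j\le n+1$, such that*

$$\sum_lb_l=0,\qquad\|b_l\|\le2,\qquad\frac1{2n}\sum_lb_{lj}^2\le\gamma_j,\qquad\sum_j\gamma_jh_j^2\le4,$$

*and every nonzero $v\in\mathbb Z^{2n}$ with $\sum_lv_l=0$ satisfies*

$$\sum_jh_j\Big(\sum_lv_lb_{lj}\Big)^2+\tau\|v\|^2\ge\frac{c_1}\Lambda,\tag{B.1}$$

*where $c_1>0$ is universal.*

*Proof.* **The weights.** Let $r^{(i)}$ attain $D_\gamma(R_i)$. The vectors that dominate $(\sqrt{\gamma_j}e^{-r_j})_j$ for some allocation with $\|r\|_1\le R_i$ form a convex set. Its point of least norm is given by $r^{(i)}$. For all such $r$, therefore,

$$\sum_j\gamma_je^{-r_j^{(i)}}e^{-r_j}\ge D_\gamma(R_i).$$

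Set

$$\alpha_i=\frac{2^{-i}}{\tilde d_i\tilde\Lambda},\qquad h_j=1+\Big(\sum_i\alpha_i^2\,\tilde d_i^{\,-2}e^{-2r_j^{(i)}}\Big)^{1/2}.$$

The bounds on $h$ follow from $\sum_i\alpha_i^2=1$, $\tilde d_i\ge\tau$ and $D_\gamma(R_i)\le\tilde d_i^{\,2}$. Put $A_j=\gamma_jh_j$ and $A(R)=\min_{\|r\|_1\le R}\sum_jA_je^{-r_j}$. Then

$$A(R_i)+\tau\ge\frac{\alpha_i}{\tilde d_i}\big(D_\gamma(R_i)+\tau^2\big)=\frac{2^{-i}}{\tilde\Lambda}.\tag{B.2}$$

**The vectors.** Draw $g_{lj}$ independently and uniformly from $[-1,1]$. For fixed $v\ne0$, the variables $X_j=\sum_lv_lg_{lj}/\|v\|$ are independent. Every hyperplane section of a cube of side one has volume at most $\sqrt2$ (Ball, 1986), so each $X_j$ has density at most one. Hence, for a universal $c_0\in(0,1)$,

$$\mathbb Ee^{-tX_j^2}\le\int_0^1e^{-tu^2/4}\,du\le(1+t)^{-c_0}\qquad(t\ge0).$$

For the second inequality, the ratio of $-\log\int_0^1e^{-tu^2/4}du$ to $\log(1+t)$ is positive and continuous, with limits $1/12$ at zero and $1/2$ at infinity.

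If some $A_j>0$, choose $t$ with $\sum_j\log(1+tA_j)=R$. The allocation $r_j=\log(1+tA_j)$ shows that $tA(R)\le\sum_jtA_j/(1+tA_j)\le R$. Markov's inequality gives

$$\Pr\Big\{\sum_jA_jX_j^2<\tfrac{c_0}2A(R)\Big\}\le e^{-c_0R/2}.$$

This also holds when all $A_j$ vanish.

Fix an integer $i_0$ with $c_02^{i_0}\ge20$. For integer vectors with $2^i\le\|v\|^2<2^{i+1}$, take $R=R_{i+i_0}$. Since $\|v\|_1\le\|v\|^2$, there are at most $(4n+1)^{2^{i+1}}\le n^{4\cdot2^i}$ such vectors. Each fails with probability at most $n^{-10\cdot2^i}$. Some realization therefore works for every nonzero integer $v$.

For this realization, put $b_{lj}=\sqrt{\gamma_j}(g_{lj}-\bar g_j)$, where $\bar g_j$ is the mean over $l$. Centering does not affect (B.1), because $\sum_lv_l=0$. By (B.2), its left side is at least $c_02^{-i_0-1}/\tilde\Lambda$. ∎

### B.2 The decoder

An observation $(l,\xi)$ is uniform on $[2n]\times\{-1,1\}$. The parameter is $w=(s,\zeta,y)$, with $s\in\mathbb R$, memory $\zeta=(x,u)\in\mathbb R^n\times\mathbb R^{2n}$, and code $y\in\mathbb R^{40n}$. For a vector $N$ of label counts summing to $n$, define

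$$p_N=\frac1n\Big(\sum_lN_lb_l,\ \tau N\Big),\qquad H=\frac{\sqrt n}{100}\operatorname{diag}\big((h_j)_j,\ \tau^{-1}I\big).$$

Then $2I\preceq H\preceq(\sqrt n/\tau)I$. Write $\|p\|_H^2=\langle p,Hp\rangle$, and let

$$\mathcal U=\{N:\|Hp_N\|\le1/10,\ \max_lN_l\le\log n\}.$$

The sample counts satisfy $\mathbb E\|N\|^2\le3n/2$, so $\mathbb E\|Hp_N\|^2\le5.5\cdot10^{-4}$. Also, $\Pr\{\max_lN_l>\log n\}\le2n/\lceil\log n\rceil!$, which tends to zero. Thus $N\in\mathcal U$ with probability at least $1/2$.

Add a null index $\circ$ with $p_\circ=0$. Distinct indices in $\mathcal U\cup\{\circ\}$ satisfy

$$\|p_N-p_U\|_H^2\ge\beta:=\frac{c_1}{100\Lambda n^{3/2}}.\tag{B.3}$$

For two count vectors this is (B.1). For the null index it follows from $\tau\|N\|^2\ge n^{3/4}$. Since $\beta\ge cn^{-7/4}$, we have $1/n\le\sqrt\beta/8$.

Choose unit vectors $c_U\in\mathbb R^{40n}$, $U\in\mathcal U$, with pairwise inner products at most $1/2$. Random normalized sign vectors suffice, since $|\mathcal U|\le8^n$ and each pair fails with probability at most $e^{-5n}$. Set

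$$K=128,\qquad\kappa=\frac{64K}{q_0}\le1,\qquad\theta^2=\min\Big\{\frac14,\frac\beta{32\kappa}\Big\},\qquad y_U=\theta c_U,\qquad y_\circ=0,$$

$$M(\zeta,y)=\max_{U\in\mathcal U\cup\{\circ\}}\Big\{\langle p_U,\zeta\rangle-\tfrac12\langle p_U,(H-I)p_U\rangle-\kappa\langle y_U,y\rangle\Big\}.$$

Let $M_1(v)=\min_{v'}\{M(v')+\|v-v'\|^2/2\}$ be the Moreau envelope. It is convex, nonnegative, 1-smooth and zero at the origin. Its gradient lies in the convex hull of the vectors $(p_U,-\kappa y_U)$, so it is 1-Lipschitz.

**Lemma B.2 (Exact decoding).** *If $N\in\mathcal U$, $\|\zeta-Hp_N\|\le1/n$ and $\|y\|\le\theta$, then $\nabla M_1(\zeta,y)=(p_N,-\kappa y_N)$.*

*Proof.* By the proximal optimality condition, it suffices that branch $N$ attains the maximum at $(\zeta-p_N,\,y+\kappa y_N)$. For $U\ne N$, put $\Delta=p_N-p_U$. At that point, branch $N$ exceeds branch $U$ by

$$\tfrac12\langle\Delta,(H-I)\Delta\rangle+\langle\Delta,\zeta-Hp_N\rangle-\kappa\langle y_N-y_U,y+\kappa y_N\rangle.$$

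This is at least $\frac14\|\Delta\|_H^2-\frac18\sqrt\beta\,\|\Delta\|_H-4\kappa\theta^2$, which is nonnegative by (B.3). ∎

### B.3 The losses and their spectrum

We use three further ingredients.

- Let $J$ be the radial Huber function, equal to $\|v\|^2/2$ for $\|v\|\le1$ and to $\|v\|-1/2$ otherwise. Put $\mathsf A=\operatorname{diag}(10/\sqrt n,\ H^{-1},\ \kappa I)^{1/2}\preceq I$.
- Let $\phi(0)=0$ and $\phi'(t)=\min\{20Lt_+,\tau\}$. Put $\rho=\tau/L=1/(\tau\sqrt n)\le1$. Then $\phi'(t)=\tau$ for $t\ge\rho/20$.
- Let $\delta_l(y)$ be the distance from $y$ to $\operatorname{conv}(\{0\}\cup\{y_U:U\in\mathcal U,\ U_l>0\})$. Let $\Xi_l$ be its Moreau envelope with parameter $1/L$. It is convex, 1-Lipschitz and $L$-smooth, and $\frac12\min\{L\delta_l^2,\delta_l\}\le\Xi_l\le\delta_l$.

Define

$$Kf_{l,\xi}(w)=J(\mathsf Aw)+M_1(\zeta,y)+\phi(\rho s-2u_l)+\Xi_l(y)-\xi s-2\langle b_l,x\rangle.\tag{B.4}$$

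The right side is globally convex, 11-Lipschitz and $103L$-smooth. The losses are therefore admissible.

The first four terms are nonnegative and vanish at zero. The last two have mean zero. Hence $w^*=0$ is a population minimizer and

$$F(w)-F^*\ge\frac1{2nK}\sum_{l=1}^{2n}\Xi_l(y).\tag{B.5}$$

The gradient at zero is $-K^{-1}(\xi,2b_l,0,0)$. The sum of the $k$ largest eigenvalues of its covariance is at least the sum of the first $k$ diagonal entries. Thus, for $k\ge1$,

$$\sum_{j>k}\sigma_j\le\sum_{j>k}\gamma_j\le\sum_{j>k}\lambda_j.$$

The trace is at most one, so the instance obeys $\lambda$.

### B.4 The trajectory and proof of Theorem 2.4

Let $\bar\xi$ be the mean of the sample signs, and let $\mathcal E=\{N\in\mathcal U,\ 2\le\sqrt n\,\bar\xi\le3\}$. Independence and the central limit theorem give $\Pr(\mathcal E)\ge c$.

**Lemma B.3.** *On $\mathcal E$, the code block of either output satisfies $\|\widehat y-y_N\|\le\theta/4$ whenever $q\ge q_0\ge64Kn/L$.*

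*Proof.* Let $\Phi$ be $KF_S$ with $J$ replaced by $\|\cdot\|^2/2$. On the ball, an unprojected update is a gradient step on $\Phi$ of size $\epsilon=\eta/K\le1/(103L)$.

**The memory target.** Put $v=(s,\zeta)$ and

$$v_*=(s_*,Hp_N),\qquad s_*=(\sqrt n\,\bar\xi-1)/10\in[0.1,0.2].$$

At $v_*$ we have $u_l=N_l/(100\sqrt n)\le\rho/100$, because $N_l\le\log n\le1/\tau$. Every term $\phi$ therefore has slope $\tau$ there. For any $\|y\|\le\theta$, Lemma B.2 gives

$$\partial_s\Phi(v_*,y)=\frac{10s_*}{\sqrt n}+\tau\rho-\bar\xi=0,\qquad\nabla_\zeta\Phi(v_*,y)=p_N+p_N-2p_N=0.$$

The function $\Phi(\cdot,y)$ is $(\tau/\sqrt n)$-strongly convex and $103L$-smooth. While $\|y\|\le\theta$, each step thus contracts $\|v-v_*\|$ by the factor $1-\epsilon\tau/\sqrt n$.

**The code.** Let $\Xi_S=n^{-1}\sum_lN_l\Xi_l$. The code update is

$$y^+=\Psi(y)+\epsilon\kappa\bar y,\qquad\Psi(y)=y-\epsilon\big(\kappa y+\nabla\Xi_S(y)\big),$$

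where $\bar y=-\kappa^{-1}\nabla_yM_1$ has norm at most $\theta$. The map $\Psi$ is a $(1-\epsilon\kappa)$-contraction. Since $\Xi_S\ge0$ vanishes at $0$ and at $y_N$, we have $\Psi(0)=0$ and $\Psi(y_N)=(1-\epsilon\kappa)y_N$. In particular, the bound $\|y\|\le\theta$ is preserved.

By induction from zero, every unprojected candidate has $\|v\|\le2\|v_*\|\le0.6$ and $\|y\|\le0.5$. The projection is never active.

**The outputs.** From step $t_0=\lceil\sqrt n\log n/(\epsilon\tau)\rceil$ onward, $\|v-v_*\|\le1/n$. Lemma B.2 then gives $\bar y=y_N$, so $\|y-y_N\|$ contracts by $1-\epsilon\kappa$ at each later step.

We have $\sqrt n\log n/\tau\le n/L$. The assumption on $q_0$ gives $t_0\le T/32$, and the choice of $\kappa$ gives $\epsilon\kappa T\ge64$. The last code iterate is within $2\theta e^{-62}$ of $y_N$. The full average is within

$$2\theta\Big(\frac{t_0}T+\frac1{\epsilon\kappa T}\Big)<\frac\theta4.\qquad∎$$

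At least $n$ labels are unseen. For each of them, all points in the convex hull defining $\delta_l$ have inner product at most $\theta/2$ with $c_N$. On $\mathcal E$, Lemma B.3 therefore gives $\delta_l(\widehat y)\ge\theta/4$. Excess risk is nonnegative off $\mathcal E$, so (B.5) yields

$$\mathbb E[F(\widehat w)-F^*]\ge c\min\{L\theta^2,\theta\}.$$

Since $\theta^2\asymp\min\{1,q_0/(\Lambda n^{3/2})\}$, this proves Theorem 2.4. ∎

### B.5 The remaining terms

Two affine examples on $[-1,1]$ obey every profile.

For $f(w)=-aw$ with $a=\min\{1,1/(2q)\}$, all iterates up to time $q$ are at most $1/2$. The excess risk is at least $a/2$.

For $f_\xi(w)=(\xi+n^{-1/2})w/2$ with uniform signs, the event $\bar\xi\le-n^{-1/2}$ has probability at least $c$. On it, all iterates are nonnegative and the excess risk is at least $1/(2\sqrt n)$.

If $q\ge Cn/L$, apply Theorem 2.4 with $q_0=q$. Otherwise $g_{n,L}(q/\Lambda)=O(n^{-1/2})$, and the second example covers this term. Taking the largest of these lower bounds completes Theorem 2.1. ∎

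### B.6 Proof of Proposition 3.1

Take $L=1$, let the observation be a uniform sign $\xi$, and use a scalar memory $\zeta$. Let $H=\sqrt n/100$. Let $\mathcal U$ be the set of possible values of $\bar\xi$ in $[n^{-1/2},10n^{-1/2}]$, with $p_U=U$. Then $|Hp_U|\le1/10$, and the separation in (B.3) holds with $\beta=n^{-3/2}/25$.

Define $\kappa,\theta,y_U$ and $M_1$ as before, and set

$$Kf_\xi(\zeta,y)=J(H^{-1/2}\zeta,\sqrt\kappa\,y)+M_1(\zeta,y)-2\xi\zeta.$$

This instance is admissible, and its noise at the minimizer zero has rank one. The proofs of Lemmas B.2 and B.3 apply with $s,u,\phi$ and $\Xi$ deleted. They give $\|\widehat y-y_{\bar\xi}\|\le\theta/4$ whenever $\bar\xi\in\mathcal U$.

For each $i$, with probability at least $c$, we have $\sqrt n\,\bar\xi\in[2,3]$ and the replacement flips $\xi_i$. The two sample means are then distinct elements of $\mathcal U$. Their codewords are at least $\theta$ apart, so the outputs are at least $\theta/2$ apart. Finally, $\theta^2\asymp\min\{1,q_0/n^{3/2}\}$. ∎

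## C Evaluating the Delay

**Bounded rank.** For the flat profile on $k$ coordinates, Jensen's inequality gives $D_\lambda(R)=e^{-2R/k}$. At $L=1$, the $i$th term of $\Lambda^2$ has order

$$4^{-i}\min\{e^{2R_i/k},\sqrt n\}.$$

The terms with $R_i\le k$ sum to $O(1)$. Those with $2^i\ge k/4$ have a sum of order $\sqrt n/k^2$. Any terms between these ranges grow by a factor at least $e^2/4>1$ per step, and the last is at most $64\sqrt n/k^2$. Together with $\Lambda^2\ge2/3$, this gives $\Lambda^2\asymp1+\sqrt n/k^2$.

**Polynomial decay.** For $\lambda_j\propto j^{-\alpha}$ and large $R$, we have $D_\lambda(R)\asymp_\alpha R^{1-\alpha}$. The lower bound is (A.1). For the upper bound, take $r_j=\alpha\log_+(R/(\alpha j))$, whose total is at most $R$. Thus

$$\Lambda^2\asymp_\alpha\sum_{i\ge0}4^{-i}\min\{(2^i\log n)^{\alpha-1},\sqrt n\}.$$

For $\alpha<3$, the first term dominates. For $\alpha=3$, order $\log n$ terms equal $\log^2n$ and the rest decay geometrically. For $\alpha>3$, the terms peak geometrically at $2^i\asymp n^{1/(2\alpha-2)}/\log n$. This proves Corollary 2.2. ∎

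**Fixed problems.** A fixed instance obeys the profile obtained by increasing $\sigma_1$ until the sum is one. For this profile, $D_\lambda(R)\le e^{-2R/k}+\sum_{j>k}\lambda_j$ for every $k$, so $D_\lambda(R)\to0$. Hence

$$\Lambda^2\ge\big(D_\lambda(\log n)+L/\sqrt n\big)^{-1}\to\infty.$$

For fixed $L\ge1$ and $q_n=O(n^{3/2})$, the growth term is $O(L/\Lambda)\to0$. If $L<1$, the same conclusion follows from Appendix A, which is unchanged up to constants depending on the fixed $L$: the hypothesis $L\ge1$ enters only through $\eta\le1$ and $\tau\ge n^{-1/4}$. This proves Corollary 2.3. ∎
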